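# A Conditional $p^{3/2}$ Lower Bound for Condition-Free Inference in Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based methods for Gaussian graphical models repeatedly test positive definiteness, evaluate log-determinants, or estimate entries of an inverse. When the precision matrix is sparse, one may hope to do so in nearly linear time. We give evidence that this is impossible for real-arithmetic algorithms whose cost does not depend on the condition number. Suppose that such an algorithm can merely bound one marginal variance from above in $\mathcal O(p^\gamma)$ steps, $\gamma\ge1$, on graphs with $p$ nodes and maximum degree three. It may randomize, branch, and call special functions. We prove that the trace of a product of any fixed number of sparse $m\times m$ matrices can then be approximated arbitrarily well by real circuits with $m^{\gamma+1/2+o(1)}$ multiplications. Hence $\gamma\ge 3/2$ under an algebraic version of the $k$-cycle hypothesis that counts multiplications. If all operations are counted on both sides, a weaker hypothesis gives $\gamma\ge1.477$. The same bounds hold for solving one linear system, drawing one sample, testing definiteness, and estimating one variance without bias and with bounded relative variance. They also hold on expanders that are known in advance. The proof follows the pivots of an LDL decomposition and extracts an entire $\sqrt m\times\sqrt m$ matrix from an algorithm that outputs a single number.

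**Keywords:** Gaussian Graphical Models, Sparse Linear Systems, Time Complexity, LDL Decomposition, Unbiased Estimation, Cycle Counting.

## 1. Introduction

A Gaussian graphical model on a bounded-degree graph with $p$ nodes has only $\mathcal O(p)$ parameters, the entries of its precision matrix $K$. Learning or using the model, however, requires information about the dense matrix $\Sigma=K^{-1}$. In exact arithmetic, conjugate gradients returns one column of $\Sigma$ in $\mathcal O(p^2)$ operations, whatever the conditioning (Hestenes and Stiefel, 1952). Kelner (2026) obtains a comparable bound on bit operations, up to logarithmic factors in the condition number and accuracy. We know of no smaller exponent for general sparse graphs.

Yu et al. (2020) identify three expensive operations in graphical model selection: checking definiteness, evaluating $\log\det K$, and inverting $K$. They note that they know no cheap unbiased estimate of the inverse, and their method BISN avoids all three operations by working with a dense LDL factor at quadratic cost per iteration. They leave open whether the sparsity of $K$ can lower the cost further. The direct way to use sparsity is to perform these operations on $K$ itself. We ask how cheap they can be.

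Existing lower bounds fall into three categories, summarized in Table 1.

The first restricts the algorithm to matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026). These bounds are unconditional. They do not cover elimination or preconditioners built from the entries of $K$.

The second consists of reductions within linear algebra. Kyng and Zhang (2020) show that several structured families are as hard as general linear systems. Bafna and Vyas (2021) derive hardness of approximate solving, including for sparse systems, from conjectures on finding the rank. The assumed hard problem is then a close relative of the problem under study.

The third comes from algebraic complexity (Bürgisser et al., 1991). Building on Andrews and Forbes (2022), Andrews (2022) proves that a nonzero polynomial vanishing on all matrices of rank less than $r$ is essentially as hard as multiplying matrices of order $r/4$. A model with $\mathcal O(p)$ parameters has room for a generic block of order $\sqrt p$, so this suggests a bound of $p^{\omega/2}$, where $\omega$ is the matrix multiplication exponent. That is at most $p^{9/8}$ by the bound announced by OpenAI (2026), and it is trivial if $\omega=2$.

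Table 1: Approaches to lower bounds for sparse linear systems.

| Approach | Algorithms covered | Source of hardness |
|---|---|---|
| Oracle bounds | Matrix-vector methods | Unconditional |
| Reductions within linear algebra | General solvers | Linear systems or rank |
| Determinantal ideals | Arithmetic circuits | Matrix multiplication |
| This paper | Condition-free, randomized, with analytic operations | Cycle counting |

In this paper, we reduce cycle counting in sparse graphs to inference. Our contributions are as follows.

1. We show unconditionally that an inference algorithm with $\mathcal O(p^\gamma)$ steps yields approximate circuits for cycle counting with $m^{\gamma+1/2+o(1)}$ multiplications (Theorem 1).

2. We deduce $\gamma\ge3/2$ or $\gamma\ge1.477$ under the two hypotheses of Section 2.3 (Theorem 2). Neither conclusion needs $\omega>2$.

3. We show that the same algorithm yields the log-determinant and its entire gradient, for well-conditioned bounded-degree models, with about $m^{\gamma+1/2}$ multiplications (Theorem 3).

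Two ideas in the proof have earlier sources. Andrews and Forbes (2022) degenerate a polynomial that vanishes on low-rank matrices to a product of leading minors. We need a local version for analytic functions, applied to the successive tests of a randomized algorithm. Bürgisser (2004) approximates a low-degree polynomial from an equation for its graph, using a perturbation and Newton's iteration. We recover $r(r+1)/2$ polynomials at once from a scalar output, and this is the source of the gain.

Section 2 formulates the problem, and Section 3 describes the reduction. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2. Formulation of Condition-Free Inference

### 2.1. Algorithms

A deterministic algorithm with $T$ *steps* is a rooted tree of depth at most $T$ with real inputs. Each internal node $t$ carries:

- an affine function $\ell_t$ of the inputs and earlier results;
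- a function $\varphi_t:\mathbb R\to\mathbb R$ that is real analytic outside a closed discrete set $Z_t$.

The result of the step is $\varphi_t(\ell_t)$. The algorithm branches according to the *cell* containing $\ell_t$, where the cells are the points of $Z_t$ and the components of $\mathbb R\setminus Z_t$. Each leaf outputs an affine function of the inputs and results.

A product takes two steps, since $4ab=(a+b)^2-(a-b)^2$. Reciprocals, comparisons, square roots, exponentials, logarithms, and rounding take one step each, with the value zero assigned where they are undefined. Linear combinations are free. We call an algorithm *ordinary* if each affine function involves at most two variables, so that additions are counted too.

A randomized algorithm draws a seed that selects a tree. Its output is assumed jointly measurable in the seed and the input. The trees may contain arbitrary real constants and may depend arbitrarily on the graph. The algorithm is *condition-free* in the sense that one bound $T$ applies to all inputs.

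### 2.2. Inference Tasks

A symmetric matrix $K$ is *on* a graph $\mathcal G$ if $K_{ij}=0$ for all distinct nonadjacent $i,j$. Let $y$ be the output. The numbers $\delta>0$ and $B<\infty$ below, and the function $f$ with $f(s)\to\infty$ as $s\to\infty$, may depend on $\mathcal G$ but not on $K$.

- **Task 1 (variance of node $v$).** For every $K\succ0$ on $\mathcal G$, achieve $|y|\ge f(\Sigma_{vv})$ with probability at least $\delta$.
- **Task 2 (log-determinant).** For every $K\succ0$ on $\mathcal G$, achieve $|y-\log\det K|\le B$ with probability at least $\delta$.
- **Task 3 (definiteness).** For every $K\succeq0$ on $\mathcal G$, output the indicator of $K\succ0$ with probability at least $1/2+\delta$.

We say that $\mathcal G$ *admits inference in $T$ steps* if $T$ steps suffice for Task 1 at each node separately, or for Task 2, or for Task 3. By Markov's inequality, a bound $T$ on the expected number of steps can be replaced by the worst-case bound $2T/\delta$, at the price of halving $\delta$.

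Each of the following solves Task 1.

- A solver for $Kh=e_v$ with $\|\hat h-h\|_K\le\|h\|_K/2$, where $\|h\|_K^2=h^TKh$. The Cauchy-Schwarz inequality gives $\hat h_v\ge\Sigma_{vv}/2$.
- A sampler within total variation distance $1/2$ of $\mathcal N(0,\Sigma_{vv})$. It has $|y|\ge\sqrt{\Sigma_{vv}}/4$ with probability at least $0.3$.
- An estimator with $\mathbb E[y]=\Sigma_{vv}$ and $\mathbb E[y^2]\le V\Sigma_{vv}^2$, for any finite $V$ depending only on $\mathcal G$. The Paley-Zygmund inequality gives $|y|\ge\Sigma_{vv}/2$ with probability at least $1/(4V)$.

Let $N(\mathcal G)$ be the largest $N$ such that every graph with at most $N$ nodes and maximum degree at most three is a minor of $\mathcal G$. A family of graphs is *rich* if, for every $N$, it has a member with $N(\mathcal G)\ge N$ and at most $N^{1+o(1)}$ nodes.

Expanders provide examples. Suppose that every set $U$ of at most $p/2$ nodes has at least $\alpha|U|$ neighbors outside $U$. For large $p$, the graph then contains as a minor every graph with at most $c(\alpha)p/\log p$ nodes and edges, where $c(\alpha)>0$. This result of Krivelevich and Nenadov appears in Krivelevich (2019). Thus a sequence of expanders with fixed $\alpha$, whose sizes tend to infinity with bounded successive ratios, is rich. In particular, the graphs of maximum degree three form a rich family.

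### 2.3. Cycle Polynomials

Let $A_1,\dots,A_k$ be $m\times m$ matrices, each with at most $2m$ nonzero entries, all of which are distinct variables. We call

$$\Pi=\operatorname{tr}(A_k\cdots A_1)\tag{1}$$

a *cycle polynomial* of order $m$ and length $k$. At a zero-one input, it counts the $k$-cycles of a layered directed graph. It can be evaluated in $\mathcal O(km^2)$ operations.

A polynomial is *approximable* at a given cost if it is the coefficientwise limit of polynomials of bounded degree, each computed at that cost by an arithmetic circuit with real constants. This is the usual notion of border complexity. *Multiplications* are products of two nonconstant values, and *operations* are all gates.

**Hypothesis O.** *There is no $\theta>0$ such that, for every fixed $k$, all cycle polynomials of length $k$ are approximable with $\mathcal O(m^{2-\theta})$ operations.*

**Hypothesis M.** *The same holds with multiplications in place of operations.*

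Hypothesis M implies Hypothesis O. Both are algebraic analogues of the $k$-cycle hypothesis (Ancona et al., 2019), which asserts that detecting directed $k$-cycles in graphs with $m$ edges admits no exponent below two that is uniform in $k$. Our versions allow approximation and nonuniform real constants, and we do not claim that they follow from the word-RAM version. Refutations of other fine-grained hypotheses have recently been announced (Fischer, 2026; Chen et al., 2026), so we state the unconditional reduction separately from its conditional consequences.

## 3. Reduction from Cycle Counting to Inference

### 3.1. Splitting the Trace

Fix $1\le r\le\sqrt m$. Let $J\in\{0,1\}^{m\times r}$ have $J_{ui}=1$ exactly when $u\equiv i\pmod r$. Introduce variables $\beta\in\mathbb R^m$, and let $x$ collect $\beta$ and the variables of $\Pi$. Define

$$M(x)=J^T\operatorname{diag}(\beta)A_k\cdots A_1\operatorname{diag}(\beta)J,\qquad R(x)=M(x)+M(x)^T.\tag{2}$$

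The map $R$ is homogeneous of degree $k+2$. Partition $\{1,\dots,m\}$ into $\lceil m/r\rceil$ intervals $\mathcal I$ of length at most $r$. When $\beta=\mathbf 1_{\mathcal I}$, the nonzero columns of $\operatorname{diag}(\beta)J$ are the unit vectors indexed by $\mathcal I$. Hence

$$\Pi=\frac12\sum_{\mathcal I}\operatorname{tr}R(x)\big|_{\beta=\mathbf 1_{\mathcal I}}.\tag{3}$$

It therefore suffices to compute the whole matrix $R(x)$ at roughly the cost of one inference task.

### 3.2. Sensitive Algorithms

Consider an algorithm with input $(x,F)$, where $F$ is a symmetric $r\times r$ matrix. For a given seed, it *notices* $(x,F)$ if its outputs at $(x,F+I/n)$ do not converge to its output at $(x,F)$ as $n\to\infty$.

The algorithm is *sensitive to $R$* if there is $\delta>0$ with the following property. For every $x$ and every $S\succeq0$ whose kernel is a line not orthogonal to $e_1$, it notices $(x,R(x)+S)$ with probability at least $\delta$.

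We will build a sparse precision matrix that is singular exactly when $F-R(x)$ is singular. Building it does not require evaluating $R(x)$. An inference algorithm applied to this matrix is sensitive to $R$.

### 3.3. Role of the LDL Decomposition

We let the pivots of $S=F-R(x)$ decrease very quickly, in a generic basis. For each $j$, a sensitive algorithm must compute a quantity that vanishes when the pivots from $j$ onward are set to zero. A symmetry argument shows that its leading term contains a positive power of the $j$th pivot.

A suitable combination $\Phi$ of the logarithms of these quantities then behaves like a positive combination of the logarithms of all the pivots. The gradient of such a function determines $S$ locally. Keeping $\nabla_F\Phi$ fixed while $x$ moves therefore forces $F$ to follow $R(x)$.

## 4. Complexity Analysis and Lower Bounds

The three stages of the reduction are given by the following propositions. The constant $C$ and the implied constants in the propositions and in Theorem 1 are absolute.

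**Proposition 1** *Suppose that $\mathcal G$ admits inference in $T$ steps and $N(\mathcal G)\ge Ckm$. Then some algorithm with $T+\mathcal O(km)$ steps is sensitive to the map $R$ in* (2)*. It is ordinary if the inference algorithm is.*

**Proof** See Appendix A. ■

**Proposition 2** *Let $R$ be a polynomial map into the symmetric $r\times r$ matrices, and let an algorithm with $T'$ steps be sensitive to $R$. There is a point $x_0$ such that, for all $q\ge1$ and $\eta>0$, there are a matrix $F_0$ and a function $\Phi(x,F)$ with the following properties.*

1. *Near $(x_0,F_0)$, the function $\Phi$ is computed without branching in $T'+\mathcal O(r)$ analytic steps. This program is ordinary if the algorithm is.*
2. *The Hessian $H=\nabla_F^2\Phi(x_0,F_0)$ is invertible.*
3. *Let $F(x)$ be the local solution of $\nabla_F\Phi(x,F)=\nabla_F\Phi(x_0,F_0)$ with $F(x_0)=F_0$. Its Taylor coefficients at $x_0$ of degrees $1,\dots,q$ are within $\eta$ of those of $R$.*

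**Proof** See Appendix B. ■

**Proposition 3** *In Proposition 2, suppose that $R$ is homogeneous of degree $q$. Then all entries of $R$ are simultaneously approximable with $\mathcal O(q^4(T'+r^2))$ multiplications. If the algorithm is ordinary, each approximating circuit consists of that many operations together with $\mathcal O(q^2)$ applications of one constant matrix of order at most $r^2$.*

**Proof** See Appendix C. ■

Combining the propositions with (3) gives the reduction.

**Theorem 1** *Suppose that $\mathcal G$ admits inference in $T$ steps and $N(\mathcal G)\ge Ckm$. Then every cycle polynomial of order $m$ and length $k$ is approximable with*

$$\mathcal O\big(k^4\sqrt m\,(T+km)\big)\tag{4}$$

*multiplications. If the inference algorithm is ordinary, the polynomial is also approximable with*

$$\mathcal O\big(k^4m^{0.523}(T+km)+k^2m^{1.999}\big)\tag{5}$$

*operations.*

**Proof** See Appendix D. ■

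**Theorem 2** *Suppose that the graphs of a rich family admit inference in $\mathcal O(p^\gamma)$ steps, where $p$ is the number of nodes.*

1. *Under Hypothesis M, $\gamma\ge3/2$.*
2. *Under Hypothesis O, $\gamma\ge1.477$ if the algorithms are ordinary.*
3. *If the algorithms are ordinary and $\gamma<1.477$, there is $\theta>0$ such that, for every fixed $k$, directed $k$-cycles in graphs with $m$ edges can be detected with bounded error in $\mathcal O(m^{2-\theta})$ time. The machine is a randomized RAM with unit-cost addition, multiplication, and comparison of reals, and with real advice depending only on $m$ and $k$.*

**Proof** See Appendix E. ■

The reduction also has a consequence within Gaussian inference. The standard way to obtain the likelihood gradient to high accuracy solves one system per node, at quadratic cost even for well-conditioned models.

**Theorem 3** *Suppose that a rich family admits inference in $\mathcal O(p^\gamma)$ steps with $\gamma\ge1$. Fix $d$, $c\in(0,1)$, and $\theta>0$. For every graph with $m$ nodes and maximum degree $d$, and every $\epsilon\in(0,1/2)$, there is an arithmetic circuit with*

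$$\mathcal O\big(m^{\gamma+1/2+\theta}\log^{\mathcal O(1)}(1/\epsilon)\big)$$

*multiplications that has the following property. For every $K$ on the graph with $cI\preceq K\preceq I$, it returns $\log\det K$, all marginal variances, and the covariances on all edges, each within $\epsilon$.*

**Proof** See Appendix E. ■

## 5. Conclusion and Future Work

Under Hypothesis M, the exponent of condition-free inference on bounded-degree graphs lies between $3/2$ and $2$. In particular, sparsity alone cannot provide a nearly linear-time unbiased estimator of a marginal variance with bounded relative variance.

The result has three limits. First, it falls short of the quadratic cost of conjugate gradients. The matrix $R(x)$ can be computed directly in $\mathcal O(rkm)$ operations, so this reduction cannot pass $3/2$. Second, the hard matrices are extremely ill-conditioned, and we give no bound on their condition numbers. Algorithms whose cost grows with the condition number, even logarithmically, are not covered. Third, the bounds concern inference for a given precision matrix. They do not constrain structure learning methods that avoid these tasks.

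It remains open whether the exponent is two, and whether a similar bound holds for polynomially conditioned matrices in finite precision.

## Appendix A. Proof of Proposition 1

**A sparse linear system.** Let $\zeta\in\mathbb R^r$ be unknown. Evaluate $(F-R(x))\zeta$ by applying $F$ and the sparse factors of $M$ and $M^T$, one term at a time. Introduce a new unknown for each intermediate value. Each defining equation has the form $u=u'+wu''$, where $u'$ may be absent and $w$ is, up to sign, one or an entry of $(x,F)$. Add $r$ equations that set the final values to zero.

There are $\mathcal O(km+r^2)=\mathcal O(km)$ equations. Their solutions correspond bijectively to the vectors $\zeta\in\ker(F-R(x))$.

**Maximum degree three.** Give each equation private copies of its unknowns. Replace an unknown having $s$ copies by $\pi_1,\dots,\pi_s$. Add the equations $\pi_i=\pi_{i+1}$, and equate the $i$th copy with $\pi_i$.

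The sum of the squared residuals of all equations is a positive semidefinite quadratic form, whose kernel is the solution space. In its graph $\mathcal H$, a copy has at most two neighbors in its equation and one on a path. A path node has at most two neighbors on its path and one copy. Thus $\mathcal H$ has maximum degree at most three and at most $Ckm$ nodes, which defines $C$.

**Embedding in $\mathcal G$.** By assumption, $\mathcal H$ is a minor of $\mathcal G$. A minor of maximum degree at most three is a topological minor (Diestel, 2017, Section 1.7), so $\mathcal G$ contains a subdivision of $\mathcal H$.

To subdivide an edge carrying the term $2\kappa\xi_a\xi_b$, introduce an unknown $u$ and add

$$(u-\kappa\xi_a+\xi_b)^2$$

to the form. This cancels the term $2\kappa\xi_a\xi_b$ and creates the entries $-\kappa$ on $\{a,u\}$ and $1$ on $\{u,b\}$. The form stays positive semidefinite, and its kernel vectors are the unique extensions of the old ones. Make any further subdivisions on the edge with entry $1$. Finally, add $u^2$ for each unused node $u$ of $\mathcal G$.

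We obtain $K(x,F)\succeq0$ on $\mathcal G$, whose kernel corresponds to $\ker(F-R(x))$. It has $\mathcal O(km)$ nonconstant entries, each computable in $\mathcal O(1)$ ordinary steps. Let $v$ be a node that carries a copy of $\zeta_1$. The new algorithm computes $K(x,F)$ and runs the inference algorithm, at node $v$ in the case of Task 1.

**Sensitivity.** Let $S$ be as in Section 3.2. Put $K_\infty=K(x,R(x)+S)$ and $K_n=K(x,R(x)+S+I/n)$. Then $K_n\succ0$ and $K_n\to K_\infty$. Moreover, $K_\infty\xi=0$ for some $\xi$ with $\xi_v\ne0$. Consequently,

$$(K_n^{-1})_{vv}\ge\frac{\xi_v^2}{\xi^TK_n\xi}\to\infty,\qquad\log\det K_n\to-\infty.$$

We use the inequality

$$\Pr\big(\limsup_n\mathcal E_n\big)\ge\limsup_n\Pr(\mathcal E_n).\tag{6}$$

For Tasks 1 and 2, it shows that with probability at least $\delta$ the algorithm succeeds on infinitely many $K_n$. Its outputs are then unbounded. For Task 3, the outputs at $K_n$ and $K_\infty$ are both correct with probability at least $2\delta$. By (6), with that probability they differ by one infinitely often. In each case the point is noticed. ■

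## Appendix B. Proof of Proposition 2

For an $r\times r$ matrix $W$ with columns $w_i$ and positive integers $n_1,\dots,n_j$, write $\epsilon_i=1/n_i$ and

$$P_j(x,W)=\Big(x,\;R(x)+\sum_{i\le j}\epsilon_iw_iw_i^T\Big).$$

### B.1. Fixing the Seed and a Generic Point

Draw $(x,W)$ from the standard Gaussian distribution, independently of the seed. Let $\mathcal E(n_1,\dots,n_{r-1})$ be the event that $P_{r-1}(x,W)$ is noticed. Almost surely, the orthogonal complement of $w_1,\dots,w_{r-1}$ is a line not orthogonal to $e_1$. Hence each of these events has probability at least $\delta$.

For $j=r-2,\dots,0$, define

$$\mathcal E(n_1,\dots,n_j)=\limsup_{n\to\infty}\mathcal E(n_1,\dots,n_j,n).$$

By (6), the event $\mathcal E(\emptyset)$ has probability at least $\delta$. Fix a seed for which its section in $(x,W)$ has positive measure. We now have one tree, with countably many nodes.

Let $\Omega_t$ be the interior of the set of inputs that reach node $t$. On $\Omega_t$, the argument of each earlier step stays in one cell, so its result is analytic or constant. Therefore $\ell_t$ is an analytic function of $(x,F)$ on $\Omega_t$.

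Consider all choices of $t$, $z\in Z_t$, $j\le r$, $(n_1,\dots,n_{j-1})$, and a multi-index $a=(a_j,\dots,a_r)$. For each choice define

$$Q_a(x,W)=\frac1{a!}\Big[\partial_{w_jw_j^T}^{a_j}\cdots\partial_{w_rw_r^T}^{a_r}(\ell_t-z)\Big]\big(P_{j-1}(x,W)\big),\tag{7}$$

where the directional derivatives act on $F$. This function is analytic on the open set where $P_{j-1}(x,W)\in\Omega_t$.

The points at which an analytic function vanishes without vanishing on a neighborhood form a null set. There are countably many functions (7). We can therefore fix $(x_0,W_0)$ in the section, with $W_0$ invertible, such that:

> **(G)** Any function (7) that is defined and zero at $(x_0,W_0)$ is zero on a neighborhood of that point.

From now on $P_j=P_j(x_0,W_0)$. Call $(n_1,\dots,n_j)$, with $j<r$, *admissible* if the fixed seed and point belong to $\mathcal E(n_1,\dots,n_j)$. The empty tuple is admissible. Every admissible tuple of length less than $r-1$ has infinitely many admissible extensions.

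Call an input *regular* if it lies in $\Omega_t$ for a leaf $t$. Regular inputs form an open set on which the output is continuous. Thus an admissible $P_{r-1}$ is not regular. For $j<r-1$, an admissible $P_j$ is a limit of admissible points $P_{j+1}$. By downward induction, no admissible $P_j$ is regular.

### B.2. A Test for Each Pivot

Order multi-indices by comparing $a_r$ first, then $a_{r-1}$, and so on. The *leading* term of a power series is its smallest nonzero term in this order.

**Lemma 1** *Let $(n_1,\dots,n_{j-1})$ be admissible. There are a node $t_j$ with $P_{j-1}\in\Omega_{t_j}$ and a constant $z$ such that $g_j=\ell_{t_j}-z$ has the following property. Expand*

$$G_j(x,W,D)=g_j\big(x,\;R(x)+W\operatorname{diag}(D)W^T\big)$$

*in powers of $D_j,\dots,D_r$ near $(x_0,W_0,\epsilon_1,\dots,\epsilon_{j-1},0,\dots,0)$. The leading exponent $a^j$ satisfies $a^j_j\ge1$, and the leading coefficient is nonzero at $(x_0,W_0,\epsilon_1,\dots,\epsilon_{j-1})$.*

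**Proof** Let $t_j$ be the last node on the path of $P_{j-1}$ with $P_{j-1}\in\Omega_{t_j}$. The root has this property and the leaf does not, so $t_j$ is an internal node. Put $z=\ell_{t_j}(P_{j-1})$.

If $z\notin Z_{t_j}$, or if $\ell_{t_j}$ were constant near $P_{j-1}$, then all nearby inputs would proceed to the same child. That would contradict the choice of $t_j$. Hence $z\in Z_{t_j}$, and $g_j$ vanishes at $P_{j-1}$ but not on any neighborhood of it.

The map $(x,W,D)\mapsto(x,R(x)+W\operatorname{diag}(D)W^T)$ is a submersion wherever $W$ is invertible and all $D_i\ne0$. If $G_j$ were zero near the base point, $g_j$ would vanish on an open subset of a small ball around $P_{j-1}$, and hence on the whole ball. So the set $\mathcal A$ of exponents with nonzero coefficient functions is nonempty.

The coefficient of $D^a$ is the function $Q_a$ in (7), with $w_i$ replaced by $\sqrt{D_i/\epsilon_i}\,w_i$ for $i<j$. By (G), $a\in\mathcal A$ if and only if $Q_a(x_0,W_0)\ne0$. This proves the claim about the leading coefficient. It also shows that $0\notin\mathcal A$.

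Next, $Q_a$ is a polynomial in $w_j,\dots,w_r$. It therefore vanishes near $(x_0,W_0)$ if and only if it vanishes for all values of these columns whenever the other arguments are near their base values. By (7), permuting these columns permutes the entries of $a$. Thus $\mathcal A$ is invariant under permutations, and its smallest element satisfies $a_j^j\ge\dots\ge a_r^j$. Since this element is not zero, $a^j_j\ge1$. ■

Let $\mathcal B_j$ be an open box around the base point on which the power series of $G_j$ converges absolutely. For $j-1\le i\le r$, let $G_j^{(i)}(x,W,D_1,\dots,D_i)$ be the coefficient of $\prod_{l>i}D_l^{a^j_l}$ in $G_j$. Then $G_j^{(r)}=G_j$, and $G_j^{(j-1)}$ is the leading coefficient. Minimality of $a^j$ gives

$$G_j^{(i)}=D_i^{a_i^j}\big(G_j^{(i-1)}+D_iU_{ji}\big),\qquad j\le i\le r,\tag{8}$$

with $U_{ji}$ analytic on $\mathcal B_j$.

### B.3. Combining the Tests

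Fix $q$ and $\eta'>0$. Let $\Psi(x,E)$ be analytic near $(x_0,0)$, where $E$ is a symmetric matrix. Call $\Psi$ *good* if:

- $\nabla_E^2\Psi(x_0,0)$ is invertible; and
- the local solution $E(x)$ of $\nabla_E\Psi(x,E)=\nabla_E\Psi(x_0,0)$ with $E(x_0)=0$ has all Taylor coefficients of degree at most $q$ smaller than $\eta'$ in absolute value.

By implicit differentiation, goodness is an open condition on the derivatives of $\Psi$ at $(x_0,0)$ of orders $1,\dots,q+1$.

For a small symmetric $j\times j$ matrix $E$, take the LDL decomposition

$$I+E=\Lambda\operatorname{diag}(d_1,\dots,d_j)\Lambda^T.$$

Its entries are analytic in $E$. Both $d_i$ and row $i$ of $\Lambda$ depend only on the leading $i\times i$ block of $E$. Let $L^{[j]}$ be the $r\times r$ unit lower triangular matrix with entries $\sqrt{\epsilon_i/\epsilon_l}\,\Lambda_{il}$ for $l<i\le j$, and with all other subdiagonal entries zero. Define

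$$\Phi_j(x,E)=\sum_{i\le j}c_i\log\big|G_i^{(j)}(x,W_0L^{[j]},\epsilon_1d_1,\dots,\epsilon_jd_j)\big|.\tag{9}$$

We choose $c_1>0,n_1,c_2>0,n_2,\dots$ in this order, maintaining three conditions.

- **(a)** The tuple $(n_1,\dots,n_j)$ is admissible if $j<r$.
- **(b)** For each $i\le j$, we have $P_j\in\Omega_{t_i}$, the point $(x_0,W_0,\epsilon_1,\dots,\epsilon_j,0,\dots,0)$ lies in $\mathcal B_i$, and $G_i^{(j)}$ is nonzero there.
- **(c)** The function $\Phi_j$ is good.

These hold for $j=0$, where (b) and (c) are vacuous. Suppose that they hold for $j-1$, and obtain $g_j$ from Lemma 1.

**Choice of $c_j$.** Let $E'$ have order $j-1$. By Lemma 1, the function

$$\Phi'(x,E')=\Phi_{j-1}(x,E')+c_j\log\big|G_j^{(j-1)}(x,W_0L^{[j-1]},\epsilon_1d_1,\dots,\epsilon_{j-1}d_{j-1})\big|$$

is analytic near $(x_0,0)$. By openness, it is good for all sufficiently small $c_j>0$. Fix such a value.

**Choice of $n_j$.** The difference $L^{[j]}-L^{[j-1]}$ is $\sqrt{\epsilon_j}$ times an analytic function of $E$. Let $E'$ be the leading block of $E$. By (8), for each $i\le j$, the function

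$$\epsilon_j^{-a_j^i}\,G_i^{(j)}(x,W_0L^{[j]},\epsilon_1d_1,\dots,\epsilon_jd_j)$$

extends analytically in $(x,E,\sqrt{\epsilon_j})$ to a neighborhood of $(x_0,0,0)$. At $\epsilon_j=0$ it equals

$$d_j^{a_j^i}\,G_i^{(j-1)}(x,W_0L^{[j-1]},\epsilon_1d_1,\dots,\epsilon_{j-1}d_{j-1}).$$

This is nonzero at $(x_0,0)$, by (b) for $i<j$ and by Lemma 1 for $i=j$. Consequently, as $\epsilon_j\to0$, every derivative of $\Phi_j$ of positive order at $(x_0,0)$ converges to the corresponding derivative of

$$\Psi(x,E)=\Phi'(x,E')+b\log d_j,\qquad b=\sum_{i\le j}c_ia_j^i\ge c_j>0.\tag{10}$$

We check that $\Psi$ is good. Write

$$E=\begin{bmatrix}E'&e\\e^T&s\end{bmatrix},\qquad d_j=1+s-e^T(I+E')^{-1}e.$$

Then $\log d_j=s-s^2/2-\|e\|^2+\mathcal O(\|E\|^3)$. The Hessian of $\Psi$ is therefore block diagonal with invertible blocks. On the subspace $e=0$, $s=0$, the gradient of $\log d_j$ is constant: its $s$ component is one and all others are zero. Hence the implicit solution for $\Psi$ is that of $\Phi'$, extended by $e=0$ and $s=0$. So $\Psi$ is good.

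By openness, (c) holds for all large $n_j$. So does (b), since $P_j\to P_{j-1}$, the sets involved are open, and the limits above are nonzero. If $j<r$, infinitely many $n_j$ also satisfy (a). This completes the induction.

### B.4. Returning to the Original Variables

Put $\Phi=\sum_{j\le r}c_j\log|g_j|$ and $(x_0,F_0)=P_r$. By (b), all nodes $t_j$ lie on the path of $P_r$, all nearby inputs reach them, and $g_j(P_r)\ne0$. Follow this path to the deepest $t_j$, replacing steps whose cell is a point by constants. Then add the $r$ logarithms. This proves property 1.

Let $V=W_0\operatorname{diag}(\epsilon_1,\dots,\epsilon_r)^{1/2}$. By the definition of $L^{[r]}$,

$$\Phi_r(x,E)=\Phi\big(x,\;R(x)+V(I+E)V^T\big).$$

For fixed $x$, this is an invertible affine change from $E$ to $F$, and its linear part does not depend on $x$. Goodness of $\Phi_r$ therefore gives property 2, together with

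$$F(x)=R(x)+VV^T+VE(x)V^T.$$

Since $\|V\|\le\|W_0\|$ and $W_0$ was fixed before $\eta'$, a sufficiently small $\eta'$ gives property 3. ■

## Appendix C. Proof of Proposition 3

Take $\Phi$ from Proposition 2 and put

$$\Gamma(x,F)=\nabla_F\Phi(x,F)-\nabla_F\Phi(x_0,F_0).$$

Reverse differentiation (Baur and Strassen, 1983) computes $\Gamma$ in $\mathcal O(T'+r^2)$ analytic steps. Indeed, each step $\varphi(\ell)$ contributes one evaluation of $\varphi'$, one product, and one accumulation for each variable in $\ell$. The accumulations are free in the general model, and there are at most two per step in an ordinary program.

Starting from $F^{(0)}=F_0$, iterate

$$F^{(i+1)}(u)=F^{(i)}(u)-H^{-1}\Gamma\big(x_0+u,F^{(i)}(u)\big).\tag{11}$$

The function $F(x_0+u)$ is a fixed point. The derivative of the iteration map with respect to $F$ is $I-H^{-1}\partial_F\Gamma$, which is $\mathcal O(\|u\|)$ whenever $F-F_0=\mathcal O(\|u\|)$. By induction,

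$$F^{(i)}(u)-F(x_0+u)=\mathcal O(\|u\|^{i+1}).$$

Since $R$ is homogeneous of degree $q$, the degree-$q$ part of $R(x_0+u)$ is $R(u)$. The degree-$q$ part of $F^{(q)}(u)$ therefore has coefficients within $\eta$ of those of $R(u)$.

To obtain an arithmetic circuit, represent each intermediate value by its homogeneous parts in $u$ of degrees $0,\dots,q$. The parts of degree zero are constants. Replace each $\varphi$ by its Taylor polynomial of degree $q$ at the constant part of its argument. Horner's rule evaluates this polynomial with $q$ truncated products, each costing $\mathcal O(q^2)$ operations.

The $q$ iterations thus cost $\mathcal O(q^4(T'+r^2))$ multiplications, or operations in the ordinary case. In addition, $H^{-1}$ is applied to $q$ homogeneous parts in each iteration. It is a constant matrix of order $r(r+1)/2$, so these applications use no multiplications in the sense of Section 2.3. The counts do not depend on $\eta$, and we let $\eta\to0$. ■

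## Appendix D. Proof of Theorem 1

Apply Propositions 1 and 3 with $q=k+2$ and $T'=T+\mathcal O(km)$. Use $\lceil m/r\rceil$ copies of the resulting circuit in (3). Apart from the applications of $H^{-1}$, the cost is

$$\mathcal O\big(k^4(m/r)(T+km)\big).\tag{12}$$

Taking $r=\lfloor\sqrt m\rfloor$ proves (4).

For (5), take $r=\lfloor m^{0.477}\rfloor$ and run the copies side by side. They all use the same matrix $H^{-1}$. In each of the $\mathcal O(k^2)$ rounds, this matrix is applied to $\lceil m/r\rceil$ vectors, which we divide into $\mathcal O(m/r^2)$ groups of at most $r$.

An $n\times n$ matrix can be multiplied by an $n\times\sqrt n$ matrix in $\mathcal O(n^{2.047})$ operations (Le Gall, 2012). With $n=r^2$, one round costs

$$\mathcal O(mr^{2.094})=\mathcal O(m^{1.999}).$$

Adding these costs to (12) proves (5). ■

## Appendix E. Proofs of Theorems 2 and 3

We may assume $\gamma\ge1$. For given $m$ and $k$, richness provides a graph to which Theorem 1 applies with $T\le(km)^{\gamma+o(1)}$.

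**Theorem 2, parts 1 and 2.** For fixed $k$, the bounds (4) and (5) become

$$m^{\gamma+1/2+o(1)}\qquad\text{and}\qquad m^{\max(\gamma+0.523,\,1.999)+o(1)}.$$

These exponents do not depend on $k$. They are below two if $\gamma<3/2$ and $\gamma<1.477$, respectively, which contradicts the corresponding hypothesis.

**Theorem 2, part 3.** Following Alon et al. (1995), color the nodes independently and uniformly with residues modulo $k$. Keep only the edges along which the color increases by one, and let $A$ be the resulting adjacency matrix. If the graph has no $k$-cycle, then $\operatorname{tr}A^k=0$. Otherwise $\operatorname{tr}A^k\ge1$ with probability at least $k^{-k}$.

Discard isolated nodes, and increase $m$ by a constant factor so that it is a power of two bounding the numbers of nodes and edges. Multiplication of a vector by $A$ can be carried out in five stages.

1. List the nonzero entries of $A$ by column. Move each needed vector entry to the start of its column's segment, and zero the other positions.
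2. Take prefix sums within the segments, which copies each value along its segment.
3. Permute the list so that it is sorted by row.
4. Take prefix sums within the row segments.
5. Move the last value of each segment to the position of its row, and zero the other positions.

A permutation is a product of $\mathcal O(\log m)$ layers of switches in a fixed Beneš network, and the settings can be found in $\mathcal O(m\log m)$ time (Waksman, 1968). Segmented prefix sums use $\log_2m$ layers of the form $y_i\leftarrow y_i+w\,y_{i-2^l}$, where $w$ indicates whether the two positions share a segment. Zeroing is a diagonal layer.

Each layer has a fixed pattern with at most $2m$ entries. Hence $\operatorname{tr}A^k$ is the value of one fixed cycle polynomial of length $\mathcal O(k\log m)$, at a zero-one point computable in nearly linear time. Take as advice a circuit from (5) whose error is less than $1/3$ at all zero-one points. Compare its value with $1/2$, and repeat with $\mathcal O(k^k)$ colorings. The longer product changes (5) only by a factor $m^{o(1)}$. ■

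**Theorem 3.** Put $A=I-K$, so that $\|A\|\le1-c$, and define

$$h(K)=-\sum_{l=1}^k\frac{\operatorname{tr}A^l}{l}.$$

The derivative of $h$ with respect to $K_{ij}$ is the $(i,j)$ entry of $\sum_{l=0}^{k-1}A^l$, doubled if $i\neq j$. For a suitable $k=\mathcal O(\log(m/\epsilon))$, the value $h(K)$ is within $\epsilon/2$ of $\log\det K$, and these entries are within $\epsilon/2$ of $\Sigma_{ij}$.

After padding $A$ with zeros to order $(d+1)m$, each $\operatorname{tr}A^l$ is an affine substitution into a cycle polynomial. By (4), $h$ is approximable with $k^{\mathcal O(1)}m^{\gamma+1/2+\theta}$ multiplications, up to a constant factor.

The approximants have bounded degree, so they and their gradients converge uniformly on the compact set $cI\preceq K\preceq I$. Choose one whose value and partial derivatives are within $\epsilon/2$ of those of $h$. Reverse differentiation computes all its partial derivatives with at most three times as many multiplications (Baur and Strassen, 1983). ■
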